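# Interactive Function Computation with Reconstruction Constraints: A Second-Order Converse at Regular Points, Tight with Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals exchange $t$ messages, compute functions of their sources, and estimate each other's results. Rezagah and Erkip found the rate-distortion region of this problem. We refine their characterization to order $\sqrt n$ in the blocklength $n$, for every fixed $t$. We assume finite alphabets and a strictly positive source distribution. The criterion is the probability that a weighted sum of the four distortions exceeds a threshold. At boundary points where the optimal test channel is nondegenerate, uses every round and has positive cost variance, we prove a Gaussian lower bound on this probability. For independent sources the bound is attained in the original model. For dependent sources it is attained in the limit of a growing number of one-bit acknowledgments, and the converse allows these acknowledgments. The same results hold for common reconstruction.

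## I. Introduction

A rate-distortion region describes what is possible with arbitrarily long blocks. At a finite blocklength, the information carried by a message and the distortion both fluctuate. In an interactive system each message may react to earlier fluctuations. It is therefore not clear that a central limit theorem constrains the best code.

Kaspi [2] and Ma and Ishwar [3] determined the first-order limits of interactive lossy coding and computation. For one message, Steinberg [4] required the encoder to know the decoder's output, and Lapidoth, Malär and Wigger [5] relaxed this to a distortion constraint. Rezagah and Erkip [1, Theorem 1] combined these models and found the region of the $t$ individual rates. The directed sum rates also follow from [6].

Strong converses for interactive problems are given in [7], [8]. Exact second-order terms are known for point-to-point lossy coding [9], [10] and for lossless interactive data exchange [11]. For the Wyner–Ziv problem, which has one message and one output, Li and Li [12] improved the achievable second-order term, and Zhou [13] gives exact second-order asymptotics. We know of no published exact second-order result for interactive lossy coding.

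This paper proves a second-order converse for any number of rounds, under the assumptions in Theorem 1. It is matched with acknowledgments, and without them when the sources are independent. Each round adds its own term to the dispersion.

Two difficulties arise in the converse. First, the fluctuations of different rounds are martingales in different filtrations, scanned in opposite directions, and we must show that they add like independent Gaussians. Second, a distortion that couples both outputs defines a two-prover game, in which the terminals can correlate their outputs across the block.

We borrow several ideas. The single-letter variables are those of [2], [3], and the recursion over posteriors is from [14]. Forward and backward martingale decompositions go back to Lyons and Zheng [15], and the product in Lemma 6 is McLeish's [16]. Conditioning on the outputs at a few positions comes from Raz [17]. The code combines Poisson matching [18], incremental hashing as in [11], and test channels adjusted to observed fluctuations as in [12].

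## II. System Model

Terminals A and B observe $X^n$ and $Y^n$, drawn i.i.d. from $p(x,y)$. All alphabets are finite, and $p(x,y)>0$ for all $x,y$. Logarithms written $\log$ are binary.

In round $j=1,\dots,t$ the *speaker* sends $\ell_j$ bits to the *listener*. A speaks in odd rounds and B in even rounds. A then outputs symbols $A_i=(\hat Z_{A,i},\hat W_{A,i})$, consisting of its estimate of $f_A(X_i,Y_i)$ and its estimate of B's result. Likewise B outputs $B_i=(\hat Z_{B,i},\hat W_{B,i})$. We combine the four distortions of [1] with nonnegative weights:
$$
\begin{aligned}
d(x,y,a,b)={}&\lambda_Ad_A(f_A(x,y),\hat z_A)+\lambda_Bd_B(f_B(x,y),\hat z_B)\\
&+\lambda_{AB}d_{AB}(\hat z_A,\hat w_B)+\lambda_{BA}d_{BA}(\hat z_B,\hat w_A).
\end{aligned}
$$
The proofs apply to any finite nonnegative function $d(x,y,a,b)$.

In a *code with $\kappa$ replies*, the listener may also return one bit at each of at most $\kappa$ preset times within the last $n^{2/3}$ bits of each message. Every bit and every output is a function of its terminal's source and all earlier bits. The codes of [1] are those with $\kappa=0$. Shared randomness cannot reduce an error probability, so we take codes to be deterministic.

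We next define the single-letter quantities. Formulas are written for odd $j$; for even $j$, exchange $X$ and $Y$.

A *scheme* consists of finite random variables $U_1,\dots,U_t$ with $U_j-(X,U^{j-1})-Y$, and decoders $g_A(X,U^t)$ and $g_B(Y,U^t)$. For fixed weights $\mu_j>0$, its *cost* is
$$
c=\sum_{j=1}^t\mu_j\imath_j+d(X,Y,g_A,g_B),\qquad
\imath_j=\log\frac{P(X|Y,U^j)}{P(X|Y,U^{j-1})}. \tag{1}
$$
Its rates are $I_j=E\imath_j=I(X;U_j|Y,U^{j-1})$, and its distortion is $D=Ed$. Let $J=\min Ec$.

*Remark 1.* The number $J$ is the minimum weighted sum of rates and distortions over the region of [1, Theorem 1]. Here we read the Markov conditions of [1] with its private variables $S_A,S_B$ attached to $X,Y$ respectively. These variables then only randomize the decoders, which cannot lower a linear cost.

Let $\mathcal P$ be the compact set of pmfs proportional to $p(x,y)\alpha(x)\alpha'(y)$ with $\alpha,\alpha'\ge0$. It contains every posterior $\pi_{u^j}=P_{XY|U^j=u^j}$ of a scheme.

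For $\pi\in\mathcal P$, let $w_j(\pi)$ be the least expected cost when the source is $\pi$ and only rounds $j+1,\dots,t$ remain. By Carathéodory's theorem, auxiliary alphabets of size $|\mathcal X|+|\mathcal Y|$ suffice. Hence the minimum exists and $w_j$ is continuous. Fix such a minimizer, and let $\beta_j^\pi(x,y)$ be its expected cost given $(X,Y)=(x,y)$.

A pmf of the form $\sigma(x,y)=\pi(x,y)\alpha(x)$ is a *successor* of $\pi$ in round $j$. For a successor, put
$$
\xi_j^{\pi,\sigma}(x,y)=\mu_j\log\frac{\sigma(x|y)}{\pi(x|y)}+\beta_j^\sigma(x,y)-\beta_{j-1}^\pi(x,y),
\qquad \Gamma_j(\pi,\sigma)=E_\sigma\xi_j^{\pi,\sigma}. \tag{2}
$$
Lemma 1 shows that $\Gamma_j\ge0$. It measures the loss from using a message whose posterior is $\sigma$.

**Definition.** An optimal scheme is *regular* if:

1. all its posteriors are strictly positive;
2. for each $j$ and $u^{j-1}$, the next posteriors $\pi_{u^j}$ are linearly independent and are the only zeros of $\Gamma_j(\pi_{u^{j-1}},\cdot)$;
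3. each final posterior has a unique optimal pair of decoders.

This is a uniqueness and strict complementarity condition. Section IV verifies it in examples for every $t$.

## III. Main Result

Given a scheme and real numbers $L_0,\dots,L_t$, let $\varepsilon_{n,\kappa}$ be the minimum of
$$
\Pr\Big\{\sum_{i=1}^n d(X_i,Y_i,A_i,B_i)>nD+\sqrt n\,L_0\Big\}
$$
over codes with $\kappa$ replies and lengths $\ell_j=\lfloor nI_j+\sqrt n\,L_j\rfloor$. Let $Q$ be the standard Gaussian tail function.

**Theorem 1.** *Let $p$ be strictly positive. Consider a regular optimal scheme with $I_j>0$ for all $j$ and $V=\operatorname{Var}(c)>0$. Put $L=L_0+\sum_j\mu_jL_j$.*

*(a) For every fixed $\kappa\ge0$,*
$$\liminf_{n\to\infty}\varepsilon_{n,\kappa}\ge Q(L/\sqrt V).$$

*(b) Replies attain this bound:*
$$\lim_{\kappa\to\infty}\limsup_{n\to\infty}\varepsilon_{n,\kappa}=Q(L/\sqrt V).$$

*(c) If $X$ and $Y$ are independent, then $\lim_{n\to\infty}\varepsilon_{n,0}=Q(L/\sqrt V)$.*

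*Proof.* Appendix A proves (a), and Appendix B proves (b) and (c). ∎

*Remark 2.* In cases (b) and (c), the second-order boundary at excess probability $\varepsilon$ is the hyperplane
$$L_0+\sum_j\mu_jL_j=\sqrt V\,Q^{-1}(\varepsilon).$$
Part (a) also applies to codes that must meet four separate thresholds, since meeting all four implies meeting their weighted sum.

*Remark 3.* Define
$$
\xi_0=E[c|X,Y]-J,\qquad \xi_j=E[c|X,Y,U^j]-E[c|X,Y,U^{j-1}],\qquad V_j=E\xi_j^2 .
$$
Then $V=V_0+\dots+V_t$. The source type accounts for $V_0$, and round $j$ contributes $V_j$.

In the *common reconstruction* problem, both terminals output symbols from one alphabet, with distortion $d_0(x,y,z)$. A code fails if the two output sequences differ anywhere or the distortion exceeds the threshold. Schemes now have a single decoder $g(U^t)$, and the other definitions are unchanged.

**Corollary 1.** *Theorem 1 holds for common reconstruction, under the same assumptions.*

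*Proof.* Take $d=d_0(x,y,a)+\lambda\mathbf 1\{a\ne b\}$. There is a constant $C$ such that every $\pi\in\mathcal P$ is at least $1/C$ times the product of its marginals. Hence
$$\Pr\{g_A(X)\ne g_B(Y)\}\ge C^{-1}\min_z\Pr\{g_A(X)\ne z\}.$$
For $\lambda>C\max d_0$, every optimal decoder pair is therefore almost surely constant and equal. The two problems then have the same optimal schemes and the same $\Gamma_j$.

Success under common reconstruction implies success under $d$, which gives (a). The code in Appendix B has equal outputs whenever its messages are decoded correctly, which gives (b) and (c). ∎

## IV. Binary Sources

Both examples use common reconstruction and $X,Y\in\{\pm1\}$.

### A. The product of two independent signs

Let $X,Y$ be independent and uniform. Take $t=2$, $\mu_1=\mu_2=\ln2$, and $d_0=2\lambda\mathbf 1\{z\ne xy\}$ with $\lambda>1$. Let $\varphi(s)$ be the divergence in nats of a sign with mean $s$ from a uniform sign.

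If the first message leaves $X$ with mean $s$, the second minimizes $\varphi(s')-\lambda|ss'|$ over the mean $s'$ of $Y$. The minimizers are $\pm\tanh(\lambda s)$. The first message therefore minimizes $\varphi(s)-\ln\cosh(\lambda s)$.

The derivative $\operatorname{artanh}s-\lambda\tanh(\lambda s)$ is strictly convex on $(0,1)$ and starts from zero with negative slope. So the only minimizers are $\pm\rho$, where $\rho=\tanh(\lambda\rho)>0$. By symmetry, each $\Gamma_j$ is the corresponding objective minus its minimum. The scheme is thus regular, and
$$c=\text{const}-\lambda(XU_1-\rho)(YU_2-\rho).$$

Its error rate is $\delta=(1-\rho^2)/2$. We get $V=(2\lambda\delta)^2$, although $V_0=0$. Give each message the rate $1-h((1-\rho)/2)$, where $h$ is binary entropy, and allow no replies. The least probability of disagreement or of more than $n\delta+a\sqrt n$ errors then tends to $Q(a/\delta)$.

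### B. Any number of rounds

Let $p$ be any positive pmf and let all $\mu_j=1$. Identify $s\in[-1,1]^2$ with $\pi_s\propto p(x,y)(1+s_1x)(1+s_2y)$. Round $j$ splits a point along the unit vector $e_j$, which is horizontal for odd $j$ and vertical for even $j$. Define
$$q_0=0,\qquad q_j=q_{j-1}+4^{-j}e_j,\qquad z_j=q_{j-1}-4^{-j}e_j,\qquad z_{t+1}=q_t .$$
The outputs are $z_1,\dots,z_{t+1}$. For a large constant $C_0$ and small $\epsilon>0$, let
$$d_0(x,y,z)=C_0-\log\frac{\pi_z(x|y)\pi_z(y|x)}{p(x|y)p(y|x)}+\epsilon\frac{xy}{\pi_z(x,y)} .$$

Given a final posterior $s$ and output $z$, the mean of $c-C_0$ is a sum of two conditional divergences and a term $O(\epsilon|s-z|^2)$. By Pinsker's inequality it is positive unless $s=z$, when it vanishes. It is therefore optimal to split $q_{j-1}$ into $z_j$ and $q_j$ in round $j$, and to stay silent after reaching an output. For this scheme,
$$E[c|X,Y,U^j]=C_0+\epsilon XY/\pi_{U^j}(X,Y),$$
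so every $I_j$ and $V_j$ is positive.

To check regularity, let $\mathcal K_j$ be the set of points that rounds $j,\dots,t$ can split entirely into outputs. The function $xy/\pi(x,y)$ has mean zero under every successor of $\pi$. So at each node, the zeros of $\Gamma_j$ are the successors in $\mathcal K_{j+1}$.

Let $\mathcal B_j$ be the square of half-side $2\cdot4^{-j}$ centered at $q_{j-1}$. It contains $z_j$ and $\mathcal B_{j+1}$. For $k<t$, the point $z_k$ shares no coordinate with $z_{k+1}$ or with any point of $\mathcal B_{k+2}$. Backward induction gives
$$\mathcal K_j\subseteq\{z_1,\dots,z_{j-1}\}\cup\mathcal B_j .$$
Thus the only zero at a silent node is the node itself.

For $j<t$, the set $\mathcal K_{j+1}$ lies in the union of $\{z_1,\dots,z_j\}$, $\mathcal B_{j+2}$, and the line through $z_{j+1}$ in direction $e_{j+1}$. So the zeros at $q_{j-1}$ are exactly $z_j$ and $q_j$. This is also clear for $j=t$. The scheme is regular.

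## V. Conclusion

Under the assumptions of Theorem 1, the variance of the cost (1) governs the second-order behavior for any number of rounds. The characterization is exact for independent sources, and for dependent sources with acknowledgments. For dependent sources without replies, and for four separate thresholds, we have proved only the converse. Nonregular points and sources with zero probabilities are not covered.

## Appendix A: Proof of the Converse

Constants $C$ do not depend on $n$ or on the code. The norm on pmfs is the $\ell_1$ norm. "With high probability" means with probability $1-o(1)$. For even rounds, exchange the terminals and reverse the order of the positions.

### A. Single-letter facts

**Lemma 1.**

*(a) $\Gamma_j\ge0$, and $0\le\beta_j^\pi(x,y)\le C(1-\log\pi(x,y))$.*

*(b) $\xi_j(\cdot,\cdot,u^j)=\xi_j^{\pi_{u^{j-1}},\pi_{u^j}}$, and $E[\xi_j|X,U^j]=0$.*

*(c) The map $\pi\mapsto\beta_j^\pi$ is continuous at each $\pi_{u^j}$. For every $\eta>0$ there is $\gamma(\eta)>0$ with the following property. If a chain of successors $p=\pi_0,\dots,\pi_t$ has $\sum_j\Gamma_j(\pi_{j-1},\pi_j)<\gamma(\eta)$, then some $u^t$ satisfies $\|\pi_j-\pi_{u^j}\|\le\eta$ for all $j$.*

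*Proof.* Write $\Delta(\sigma,\pi)=E_\sigma\log[\sigma(X|Y)/\pi(X|Y)]$.

Suppose the minimizer for $\pi$ is run on a source $\sigma\ll\pi$. Its expected cost is at most $E_\sigma\beta_j^\pi$, because $I(X;U|Y)\le E\log[P(U|X)/P'(U|Y)]$ for every kernel $P'$. We call this the mismatch bound.

(a) Write $\pi=\epsilon\sigma+(1-\epsilon)\pi_\epsilon$. In round $j$, let the speaker first announce the component. On the first component, continue optimally from round $j+1$. On the second, run the minimizer for $\pi$, starting within round $j$. This gives
$$
w_{j-1}(\pi)\le\epsilon[\mu_j\Delta(\sigma,\pi)+w_j(\sigma)]+(1-\epsilon)[\mu_j\Delta(\pi_\epsilon,\pi)+E_{\pi_\epsilon}\beta_{j-1}^\pi].
$$
The right side is $w_{j-1}(\pi)+\epsilon\Gamma_j(\pi,\sigma)+O(\epsilon^2)$, so $\Gamma_j\ge0$.

Each $E[\imath_k|x,y]$ is an average of divergences and is nonnegative. The information densities of either terminal telescope to at most $-\log\pi(x,y)$. This bounds $\beta$.

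(b) For any optimal scheme started at a node, $\Gamma_j$ averages to zero over the next posteriors. They are therefore zeros of $\Gamma_j$, and linear independence fixes their probabilities. By induction, all optimal continuations from a node have the same law of posteriors and decoders, hence the same $\beta$. This proves the first identity.

Put $\pi=\pi_{u^{j-1}}$ and $\pi'=\pi_{u^j}$. The mismatch bound gives
$$0\le\Gamma_j(\pi,\sigma)\le\mu_j\Delta(\sigma,\pi')+E_\sigma\xi_j^{\pi,\pi'},$$
and the right side vanishes at $\sigma=\pi'$. Take $\sigma=\pi'(1+\epsilon\alpha(x))$ with $E_{\pi'}\alpha=0$ and either sign of $\epsilon$. It follows that $E_{\pi'}[\alpha(X)\xi_j^{\pi,\pi'}]=0$, which proves the second identity.

(c) As $\pi\to\pi_{u^j}$, every subsequential limit of the chosen minimizers is optimal at $\pi_{u^j}$. At a positive source, the conditional cost is continuous in the source and the channels, since its logarithmic terms have the form $q\log(q/q')$ with $0\le q\le Cq'$. The uniqueness in (b) gives continuity of $\beta$.

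Consequently $\Gamma_j(\pi,\sigma)=\mu_j\Delta(\sigma,\pi)+w_j(\sigma)-E_\sigma\beta_{j-1}^\pi$ is continuous wherever $\pi$ is a node. Take a convergent sequence of chains whose total loss tends to zero. By induction on $j$, its limit follows zeros of $\Gamma_j$, and so is a path of the scheme. Compactness gives $\gamma(\eta)$. ∎

### B. Scanning the block in two directions

We use a standard inequality. If $z_i$ are martingale differences with $|z_i|\le1/\theta$, then $\exp\sum(\pm\theta z_i-\theta^2E[z_i^2|\text{past}])$ is a supermartingale. So, with probability $1-O(n^{-2})$,
$$\Big|\sum z_i\Big|\le\theta\sum E[z_i^2|\text{past}]+C\theta^{-1}\log n. \tag{3}$$
In particular, adapted variables $z_i\in[0,1]$ satisfy, with the same probability,
$$\sum z_i\le2\sum E[z_i|\text{past}]+C\log n. \tag{4}$$

Let $M$ be an initial part of the transcript of a code without replies. Let $\tilde X_i$ be $X_i$, possibly with a function of $(M,X^n)$ attached, and define $\tilde Y_i$ likewise. Given $M$, the joint pmf is $\prod_ip(x_i,y_i)$ times a function of $\tilde x^n$ times a function of $\tilde y^n$.

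Put $W_i=(M,\tilde X^{i-1},\tilde Y_{i+1}^n)$. Given $W_i$, this factorization yields
$$
\tilde X_{i+1}^n-\tilde X_i-\tilde Y_i-\tilde Y^{i-1},\qquad
P(\tilde x_i,\tilde y_i|W_i)\propto p(x_i,y_i)\alpha(\tilde x_i)\alpha'(\tilde y_i). \tag{5}
$$
The density $\varrho_i$ of the latter law with respect to the product of its marginals lies in $[1/C,C]$.

Also, for $\pi,\pi'\in\mathcal P$ and any $(x,y)$ in both supports,
$$\|\pi-\pi'\|\le C\big(\|\pi(\cdot|y)-\pi'(\cdot|y)\|+\|\pi(\cdot|x)-\pi'(\cdot|x)\|\big), \tag{6}$$
because the normalized factors $\alpha,\alpha'$ are Lipschitz functions of these conditionals.

**Lemma 2.** *Let $h_i$ be a function of $(W_i,\tilde X_i,\tilde Y_i)$, and let $H=\sum_i(h_i-E[h_i|W_i])$.*

*(a) $E|H|^2\le C\sum_iE|h_i|^2$.*

*(b) If $|h_i|\le b$ and $0<\theta\le1/(Cb)$, then with probability $1-O(n^{-2})$,*
$$|H|\le C\theta\sum_iE[h_i^2|W_i]+C\theta^{-1}\log n .$$

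*Proof.* We may assume $E[h_i|W_i]=0$. Set
$$h_i''=E[h_i|W_i,\tilde Y_i]/\varrho_i,\qquad h_i'=h_i-h_i''.$$
Direct summation gives $E[h_i'|W_i,\tilde Y_i]=0$ and $E[h_i''|W_i,\tilde X_i]=0$. By (5), the $h_i'$ are martingale differences for $(M,\tilde Y^n,\tilde X^i)$ with $i$ increasing. The $h_i''$ are martingale differences for $(M,\tilde X^n,\tilde Y_i^n)$ with $i$ decreasing.

Their conditional variances are at most $C\psi_i$ and $CE[h_i^2|W_i]$ respectively, where $\psi_i=E[h_i^2|W_i,\tilde Y_i]$. This proves (a).

For (b), apply (3) to both sums. Since $E[\psi_i|W_i,\tilde X_i]\le CE[h_i^2|W_i]$, inequality (4) in the decreasing direction gives $\sum\psi_i\le C\sum E[h_i^2|W_i]+Cb^2\log n$. Finally, $\theta b^2\le C/\theta$. ∎

### C. The outputs

For a code without replies, let $\pi_{j,i}$ be the law of $(X_i,Y_i)$ given
$$W_{j,i}=(M^j,X^{i-1},Y_{i+1}^n).$$
By (5), the laws $p=\pi_{0,i},\dots,\pi_{t,i}$ form a chain of successors.

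Choose $\eta_0,\gamma_0>0$ so that, within distance $2\eta_0$ of each $\pi_{u^t}$, its optimal decoder pair beats every other pair by $\gamma_0$. Call $i$ *firm* if $\pi_{t,i}$ is within $\eta_0$ of some $\pi_{u^t}$. Let $N'$ count the other positions. Put
$$Z_i=d(X_i,Y_i,A_i,B_i)-\beta_t^{\pi_{t,i}}(X_i,Y_i).$$

**Lemma 3.** *With high probability, $\sum_iZ_i\ge-n^{-1/9}N'-n^{2/5}$.*

*Proof.* Let $(g_i,g_i')$ be the decoder pair chosen for $\pi_{t,i}$. Put $e_i=\mathbf 1\{(A_i,B_i)\ne(g_i(X_i),g_i'(Y_i))\}$ and $K=\sum e_i$. Note that $|Z_i|\le Ce_i$.

Give the positions independent uniform colors $T_i\in\{1,\dots,m\}$, where $m=\lceil n^{1/4}\rceil$. For a color $k$, use the setting of (5) with $M=M^t$, attaching $A_i$ to $X_i$ and $B_i$ to $Y_i$ exactly when $T_i=k$. Let $\pi_i^k$ be the law of $(X_i,Y_i)$ given the coloring and the resulting variable $W_i^k$. Put $\delta_i=\|\pi_i^{T_i}-\pi_{t,i}\|$.

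We first show that, with high probability,
$$\sum_i\delta_i^2\le C(K/m+1)\log n. \tag{7}$$
Fix the coloring and $k$. Let $P_i$ be the law of $\tilde X_i$ given $(M,Y^n,\tilde X^{i-1})$. Define a second law $P_i'$ by drawing $x$ from $\pi_{t,i}(\cdot|Y_i)$. If $T_i=k$, attach $g_i(x)$ with probability $1-1/n$ and a uniform output otherwise.

The outputs of A are functions of $(M,X^n)$, so
$$\prod_iP_i(\tilde X_i)=P(X^n|M,Y^n)=\prod_i\pi_{t,i}(X_i|Y_i).$$
Hence $\prod_i(P_i/P_i')(\tilde X_i)\le C(Cn)^{K_k}$, where $K_k=\sum_{i:T_i=k}e_i$.

Let $\rho_i=\sum_{\tilde x}\sqrt{P_i(\tilde x)P_i'(\tilde x)}$. The product $\prod_i\rho_i^{-1}\sqrt{(P_i'/P_i)(\tilde X_i)}$ has mean one, and $-\ln\rho_i\ge\|P_i-P_i'\|^2/8$. By Markov's inequality, with probability $1-O(n^{-2})$,
$$\sum_i\|\pi_i^k(\cdot|Y_i)-\pi_{t,i}(\cdot|Y_i)\|^2\le C(K_k+1)\log n .$$

The $i$th summand depends on the coloring only through $T^{i-1}$. Apply (4) while revealing the colors in order. The sum with $k=T_i$ in the $i$th term is then at most $C(K/m+1)\log n$. The symmetric argument and (6) give (7).

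Now let $\bar Z_i,\bar e_i$ be the conditional means given the coloring and $W_i^{T_i}$. By (5), under this conditioning the outputs come from a mixture of deterministic decoder pairs, chosen independently of $(X_i,Y_i)$. Put $\theta=n^{-1/8}$. Then
$$
\bar Z_i\ge\gamma_0\bar e_i-C\delta_i^2\quad\text{for firm }i,\qquad
\bar Z_i\ge-C\delta_i\ge-\theta-C\delta_i^2/\theta\quad\text{for all }i.
$$
Lemma 2(b), applied to each color, gives with high probability
$$
\sum Z_i\ge\sum\bar Z_i-C\theta\sum\bar e_i-Cm\theta^{-1}\log n,\qquad
K\le C\sum\bar e_i+Cm\log n .
$$
Let $\bar K$ be the sum of $\bar e_i$ over firm positions, so that $\sum\bar e_i\le\bar K+N'$. Together with (7), these bounds give
$$\sum Z_i\ge\gamma_0\bar K-Cn^{-1/8}(\bar K+N')\log n-Cn^{3/8}\log n .$$
This implies the lemma for large $n$. ∎

### D. A pathwise lower bound

Fix a code with $\kappa$ replies. For each possible reply pattern $r=(r_1,\dots,r_t)$, define a code $\Pi^r$ without replies in which the terminals behave as if the replies were $r$. Prefix each message with one bit stating whether the replies its sender would have given so far agree with $r$. There are at most $2^{\kappa t}$ such codes.

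Let $\chi_j$ indicate that the true replies in the first $j$ rounds equal $r^j$, with $\chi_0=1$. In $\Pi^r$, the speaker of round $j$ knows $\chi_{j-1}$. When $\chi_t=1$, the outputs of $\Pi^r$ are those of the original code. The variables below refer to $\Pi^r$.

Let $M_j^\circ$ be $M_j$ without its last $n^{2/3}$ bits. Define $W_{j,i}^\circ$ and $\pi_{j,i}^\circ$ by using $M_j^\circ$ in place of $M_j$. They depend on $r$ only through $r^{j-1}$.

Choose $\eta=\eta_n\to0$ so slowly that $\eta\ge1/\log n$ and $\gamma(\eta/2)\ge1/\log n$. Call $i$ *$j$-good* if some $u^j$ satisfies
$$\|\pi_{k,i}-\pi_{u^k}\|\le\eta\quad(k<j),\qquad \|\pi_{k,i}^\circ-\pi_{u^k}\|\le\eta\quad(1\le k\le j).$$
For large $n$ this $u^j$ is unique, and we denote it by $\hat u_i^j$. Let $G_{j,i}$ be the indicator of being $j$-good, and let $N_j=\sum_i(1-G_{j,i})$. Then $0=N_0\le\dots\le N_t$.

Define $\zeta_{0,i}=\xi_0(X_i,Y_i)$ and
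$$
\zeta_{j,i}=G_{j,i}\big(\xi_j(X_i,Y_i,\hat u_i^j)-E[\xi_j(X_i,Y_i,\hat u_i^j)|W_{j,i}^\circ,X_i]\big),\qquad
S_j=\frac1{\sqrt n}\sum_{k=0}^j\sum_i\zeta_{k,i}.
$$
The subtracted term is $O(\eta)$ by Lemma 1(b). By (5), the $\zeta_{j,i}$ are bounded martingale differences for $(M^{j-1},X^n,Y_i^n)$ with $i$ decreasing. Hence $ES_j^2\le C$ and $E[\zeta_{j,i}|W_{j,i}]=0$. Both $S_j$ and $N_j$ depend on $r$ only through $r^{j-1}$.

**Lemma 4.** *Fix $\delta>0$. Outside an event of probability $o(1)$, if $\Pi^r$ meets the distortion threshold, then $S_t\le L+\delta$ and $N_t\le n^{0.7}$.*

*Proof.* Call $i$ *$j$-near* if $\pi_{1,i},\dots,\pi_{j,i}$ are within $\eta/2$ of a path of the scheme. Let $N$ count the positions that are not $t$-near. Let $N^\circ$ count those with $\|\pi_{j,i}-\pi_{j,i}^\circ\|>\eta/2$ for some $j$. Then $N'\le N$ and $N_t\le N+N^\circ$.

The laws $\pi_{j,i}$ and $\pi_{j,i}^\circ$ have the same conditional of $Y$ given $X$. By (6), Pinsker's inequality and the chain rule,
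$$\sum_iE\|\pi_{j,i}-\pi_{j,i}^\circ\|^2\le C\,I(X^n;M_j|Y^n,M^{j-1},M_j^\circ)\le Cn^{2/3}.$$
Thus $EN^\circ\le Cn^{2/3}\log^2n$.

By (5),
$$\sum_i\log\frac{\pi_{j,i}(X_i|Y_i)}{\pi_{j-1,i}(X_i|Y_i)}=-\log P(M_j|Y^n,M^{j-1}).$$
This exceeds $\ell_j+1+\log n$ with probability at most $1/n$. Put $\xi_{j,i}=\xi_j^{\pi_{j-1,i},\pi_{j,i}}(X_i,Y_i)$. Telescoping (2) gives, with high probability,
$$
\sum_j\mu_j\ell_j+\sum_id(X_i,Y_i,A_i,B_i)\ge nJ+\sum_i\zeta_{0,i}+\sum_{j\ge1}\sum_i\xi_{j,i}+\sum_iZ_i-C\log n. \tag{8}
$$
We have $E[\xi_{j,i}-\zeta_{j,i}|W_{j,i}]=\Gamma_j(\pi_{j-1,i},\pi_{j,i})$. By Lemma 1(a) and (c), these means sum to at least $N/\log n$. To bound the centered sum, split $\xi_{j,i}-\zeta_{j,i}$ according to whether $i$ is $j$-near, an event determined by $W_{j,i}$.

On near positions the difference is bounded. By Lemma 1(b) and (c), it is uniformly $o(1)$ unless $i$ is counted in $N^\circ$. By Lemma 2(a), the centered sum of this part is $o_P(\sqrt n)$.

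For the other part, note that $\Pr\{\pi_{k,i}(X_i,Y_i)\le s\}\le|\mathcal X||\mathcal Y|s$. By Lemma 1(a), the $\xi_{j,i}$ therefore have uniform exponential tails. Truncation at $C\log n$ changes the centered sum by $o(1)$ in $L^1$. Lemma 2(b) with $\theta=n^{-1/4}$ bounds the truncated centered sum by $Cn^{-1/4}N\log^2n+Cn^{1/4}\log n$.

Using Lemma 3, the right side of (8) is at least
$$nJ+\sqrt n\,S_t+\frac{N}{2\log n}-o_P(\sqrt n).$$
If the threshold is met, the left side is at most $nJ+\sqrt n\,L$. Since $S_t=O_P(1)$, both conclusions follow. ∎

### E. Adding one round

We need a law of large numbers in which the weights may depend on earlier rounds.

**Lemma 5.** *Let $v_i(x,y,u^j)$ be uniformly bounded tables determined by $W_{j-1,i}$. Let $\bar v_i(u^{j-1})$ be the mean of the table under the optimal scheme, given $U^{j-1}=u^{j-1}$. For any deterministic interval $\mathcal I$,*
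$$
\Big|\sum_{i\in\mathcal I}G_{j,i}\big[v_i(X_i,Y_i,\hat u_i^j)-\bar v_i(\hat u_i^{j-1})\big]\Big|\le C\sum_{i\in\mathcal I}(1-G_{j,i})+o_P(n).
$$

*Proof.* Suppose $i$ is $(j-1)$-good. By linear independence there is a bounded table $\varphi_i(x,y)$, determined by $W_{j-1,i}$, such that
$$E_{\pi_{u^j}}\varphi_i=E_{\pi_{u^j}}v_i(\cdot,\cdot,u^j)$$
for every $u^j$ extending $\hat u_i^{j-1}$. Its mean under $\pi_{\hat u_i^{j-1}}$ is $\bar v_i$. Write the summand as
$$G_{j,i}(v_i-\varphi_i)+G_{j-1,i}(\varphi_i-\bar v_i)-(G_{j-1,i}-G_{j,i})(\varphi_i-\bar v_i).$$
The first term has mean $O(\eta)$ given $W_{j,i}^\circ$. The mean of the second given $W_{j-1,i}$ is bounded, and is $O(\eta)$ whenever $i$ is $j$-good. The third vanishes on $j$-good positions. Apply Lemma 2(a) to the first two terms. ∎

A code may behave arbitrarily when it fails, so $S_t$ need not be asymptotically Gaussian. We discount such behavior with the weights
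$$\omega_j=\exp(-N_j/m_j),\qquad m_j=n^{0.9-0.1j/t}.$$

**Lemma 6.** *Let $\phi:\mathbb R\to[0,1]$ be continuous, and let $G$ be an independent standard Gaussian. For $1\le j\le t$,*
$$E[\chi_{j-1}\omega_j\phi(S_j)]\le E\big[\chi_{j-1}\omega_{j-1}\phi(S_{j-1}+\sqrt{V_j}\,G)\big]+o(1).$$

*Proof. Step 1: stopping.* Put $m'=\sqrt{m_jm_{j-1}}$. Let $\tau_i$ indicate that at most $m'$ positions $l\ge i$ are not $j$-good. Take independent uniform signs $\epsilon_i$, and set
$$
\mathcal G_i=\sigma(M^{j-1},X^n,Y_i^n,\epsilon_i^n),\qquad
\tilde\zeta_i=\tau_i\zeta_{j,i}+(1-\tau_i)\sqrt{V_j}\,\epsilon_i,\qquad
\tilde S=\frac1{\sqrt n}\sum_i\tilde\zeta_i .
$$
Since $\tau_i$ is $\mathcal G_{i+1}$-measurable, the $\tilde\zeta_i$ are bounded martingale differences.

We always have $\omega_j\le\omega_{j-1}$. If $\tau_1=1$, then $S_j=S_{j-1}+\tilde S$. Otherwise $\omega_j\le e^{-m'/m_j}=o(1)$. It therefore suffices to compare the laws of $S_{j-1}+\tilde S$ and $S_{j-1}+\sqrt{V_j}\,G$, weighted by $\chi_{j-1}\omega_{j-1}$.

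These finite measures are tight. By Lévy's continuity theorem along subsequences, it is enough to prove, for each real $\theta$,
$$E[Fe^{\mathrm i\theta\tilde S}]=e^{-\theta^2V_j/2}EF+o(1),\qquad F=\chi_{j-1}\omega_{j-1}e^{\mathrm i\theta S_{j-1}}. \tag{9}$$

*Step 2: the variance.* Divide the block into $b$ intervals of nearly equal length. The sequence $\tau_i$ changes value in at most one of them. An interval $\mathcal I$ on which $\tau_i\equiv1$ contains at most $m'=o(n)$ positions that are not $j$-good.

Apply Lemma 5 at levels $j,j-1,\dots,1$, starting with the table $\xi_j^2$. On such an interval it gives $\sum_{\mathcal I}\tilde\zeta_i^2=|\mathcal I|V_j+o_P(n)$. The same is immediate where $\tau_i\equiv0$. Since $b$ is arbitrary, $n^{-1}\sum_i\tilde\zeta_i^2\to V_j$ in probability.

The products $\mathcal E_i=\prod_{l\ge i}(1+\mathrm i\theta\tilde\zeta_l/\sqrt n)$ form a uniformly bounded martingale, and
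$$\mathcal E_1=e^{\mathrm i\theta\tilde S+\theta^2V_j/2}+o_P(1).$$
So (9) follows once we show that $E[F\mathcal E_1]-EF\to0$.

*Step 3: the increments of $F$.* Write $F=\chi_{j-1}\prod_la_l$, where
$$a_l=\exp\Big(\frac{\mathrm i\theta}{\sqrt n}\sum_{k<j}\zeta_{k,l}-\frac{1-G_{j-1,l}}{m_{j-1}}\Big)$$
is a function of $(M^{j-1},X^l,Y_l^n)$. The factor $K_i=\chi_{j-1}\prod_{l>i}a_l$ is $\mathcal G_{i+1}$-measurable. The remaining product is a function of $(W_{j-1,i},X_i,Y^i)$. By the Markov chain in (5),
$$E[F|\mathcal G_i]-E[F|\mathcal G_{i+1}]=K_i\,h_i(X_i,Y_i),$$
where the table $h_i$ is determined by $W_{j-1,i}$. In particular, it does not involve $M_j$.

Orthogonality gives $\sum_iE|K_ih_i|^2\le1$. Telescoping $\mathcal E_1-1$ gives
$$E[F\mathcal E_1]-EF=\frac{\mathrm i\theta}{\sqrt n}\sum_iE[\tau_iR_ih_i\zeta_{j,i}],\qquad R_i=K_i\mathcal E_{i+1}. \tag{10}$$
The terms containing $\epsilon_i$ vanish by independence.

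*Step 4: cancellation.* Fix $\Lambda>0$. When $\tau_i=1$, either $K_i=0$ or $|K_i|\ge e^{-m'/m_{j-1}}\ge1/2$. Hence
$$\tau_i|K_ih_i|\mathbf 1\{|h_i|>\Lambda/\sqrt n\}\le2\sqrt n\,|K_ih_i|^2/\Lambda .$$
Entries of $h_i$ above $\Lambda/\sqrt n$ thus contribute at most $C/\Lambda$ to (10).

For the remaining entries, use the bounded table
$$v_i(x,y,u^j)=\sqrt n\,h_i(x,y)\,\mathbf 1\{|h_i(x,y)|\le\Lambda/\sqrt n\}\,\xi_j(x,y,u^j).$$
It has $\bar v_i=0$, because $E[\xi_j|X,Y,U^{j-1}]=0$. The remaining contribution to (10) is
$$\frac{\mathrm i\theta}n\sum_iE[\tau_iR_iG_{j,i}v_i(X_i,Y_i,\hat u_i^j)]+O(\Lambda\eta).$$

Use the $b$ intervals again, and let $i'$ be the right endpoint of the interval containing $i$. Then
$$E[\tau_i|R_i-R_{i'}|]\le C/\sqrt b+o(1).$$
Indeed, the increments of $\mathcal E$ are orthogonal, as is each sequence $(\zeta_{k,l})_l$ in the phase of $K$. On $\{\tau_i=1\}$, the modulus of $K$ changes by at most $m'/m_{j-1}$.

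We may therefore replace $R_i$ by $R_{i'}$ at a cost of $C\Lambda/\sqrt b+o(1)$. The interval where $\tau_i$ changes contributes $O(\Lambda/b)$. Every other interval contributes $o(1)$, by Lemma 5 and bounded convergence. Thus the limit superior of the modulus of (10) is at most $C/\Lambda+C\Lambda/\sqrt b$. Let $b\to\infty$ and then $\Lambda\to\infty$. ∎

### F. Completing the converse

Take a continuous $\phi:\mathbb R\to[0,1]$ equal to one on $(-\infty,L+\delta]$ and zero on $[L+2\delta,\infty)$. Define
$$
\phi_j(s)=E\phi\big(s+\sqrt{V_{j+1}+\dots+V_t}\,G\big),\qquad
\Psi_j=\sum_{r^j}E[\chi_j\omega_j\phi_j(S_j)].
$$
Since $m_t=n^{0.8}$, Lemma 4 shows that the original code succeeds with probability at most $\Psi_t+o(1)$.

Neither $\omega_j$ nor $S_j$ depends on $r_j$, and $\sum_{r_j}\chi_j=\chi_{j-1}$. Lemma 6 therefore gives $\Psi_j\le\Psi_{j-1}+o(1)$. By the i.i.d. central limit theorem,
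$$\Psi_0\to E\phi(\sqrt V\,G)\le1-Q\big((L+2\delta)/\sqrt V\big).$$
Letting $\delta\to0$ proves Theorem 1(a). ∎

## Appendix B: Proof of Achievability

We use shared randomness and fix its best value at the end.

*Sending one auxiliary sequence.* We use the following form of the Poisson matching lemma [18]. Let $P,P'$ be pmfs on a finite set, and let $E_u$ be independent unit exponentials. Then $U=\arg\min_uE_u/P(u)$ has law $P$. Given $U=u$, its expected rank in the ordering by $E_u/P'(u)$ is at most $1+P(u)/P'(u)$.

In round $j$, take $P$ and $P'$ to be the product laws of the new auxiliary sequence given the speaker's and the listener's information. Then $\log(P/P')=\sum_i\imath_{j,i}$, the sum of the information densities in (1).

The speaker sends independent random hash bits of the selected sequence. After $k$ bits, the listener looks for a match among its first $2^k/n$ candidates. A false match has probability at most $1/n$ per attempt. Except with probability $O(1/n)$, the true sequence is in the list once
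$$k\ge\max\Big\{0,\sum_i\imath_{j,i}\Big\}+3\log n. \tag{11}$$
We use fresh randomness for each transmission. Until a decoding error occurs, the sequences coincide with i.i.d. samples of the scheme.

*The main block.* Reserve $n_2=\lceil n^{3/5}\rceil$ positions, and use the optimal scheme on the other $n_1=n-n_2$. Fix $\delta>0$ with $1/\delta$ an integer. In round $j$, the listener attempts decoding after
$$\lfloor n_1I_j+(s\delta-1/\delta)\sqrt n\rfloor\quad\text{bits},\qquad s=0,\dots,2/\delta^2,$$
and replies whether it has succeeded. These times lie within the last $O(n^{3/5})$ bits of the message.

Let $k_j$ be the first successful time, or the last time if there is none. By (11) and Chebyshev's inequality, with probability $1-O(\delta^2)-o(1)$ all rounds are decoded correctly and
$$k_j\le\sum_{i\le n_1}\imath_{j,i}+2\delta\sqrt n\quad\text{for all }j. \tag{12}$$

*The reserved block.* The remaining $\ell_j-k_j$ bits of round $j$ describe the reserved positions through the channel
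$$(1+\epsilon_j)P(u_j|x,u^{j-1})-\epsilon_jP(u_j|u^{j-1}).$$
The decoders are unchanged. All transition probabilities of a regular scheme are positive. So this is a valid scheme for small $\epsilon$, and its rates $I_j(\epsilon_1,\dots,\epsilon_j)$ and expected cost are smooth. By optimality, the expected cost is $J+O(|\epsilon|^2)$.

The $j$th rate is convex in $\epsilon_j$ and vanishes at $\epsilon_j=-1$. Its derivative in $\epsilon_j$ at the origin is therefore at least $I_j>0$. The terminals can thus choose $\epsilon_j=O(n^{-1/10})$ successively so that
$$n_2I_j(\epsilon_1,\dots,\epsilon_j)=\ell_j-k_j-n^{2/5}.$$

These choices depend only on the main block. Conditionally on it, sums over the reserved block fluctuate by $O_P(n^{3/10})$. By (11), the reserved sequences are decoded with high probability, and their total distortion is
$$n_2J-\sum_j\mu_j(\ell_j-k_j)+O_P(n^{2/5}).$$

Let $c_i$ be the i.i.d. costs on the main block. By (12), the distortion of the whole block is at most
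$$nD+\sum_{i\le n_1}(c_i-J)-\sqrt n\sum_j\mu_jL_j+C\delta\sqrt n+o_P(\sqrt n),$$
where $C$ does not depend on $\delta$. For $\kappa\ge2/\delta^2+1$, the central limit theorem gives
$$\limsup_{n\to\infty}\varepsilon_{n,\kappa}\le Q\big((L-C\delta)/\sqrt V\big)+O(\delta^2).$$
Letting $\delta\to0$ and using part (a) proves (b).

If $X$ and $Y$ are independent, every posterior is a product law. The listener's ordering then depends only on the earlier auxiliary sequences and the shared randomness. The speaker can compute every reply, so none needs to be sent. This proves (c). ∎
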